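# A Spectral Echo in Diffusive Scattering with Resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random matrix model of Elattari, Kagalovsky and Weidenmüller, resonances affect correlations at small frequency difference only by rescaling the mean level spacing $d$. We prove that this law cannot be extended to all frequency differences. With $m$ degenerate resonances of width $\Gamma$ per slice, the fluctuations at detuning $\Omega=(m\Gamma d/\pi)^{1/2}$ return at detuning $-\Omega$. We treat a fixed number of weakly coupled GOE slices at the band centre, and let first the slice dimension and then $m$ tend to infinity. For a diffusive sample with absorption rate much larger than $d$, we calculate the shape of this echo. Its height can be arbitrarily close to one where rescaling predicts zero. For a lossless sample (one slice, or a large enough hopping rate), we bound the conductance correlation from below. The bound is positive for every $\Gamma$ and tends to one as $\Gamma/d\to0$.

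## I. Introduction and Motivation

Resonant scatterers slow down the diffusion of light. The effect is seen in the autocorrelation of the transmitted intensity as a function of the frequency difference $\omega$ [1]. Elattari, Kagalovsky and Weidenmüller [2] described it by adding resonances to the random matrix chain of Ref. [3]. They found that $\omega$ enters only through $\omega\rho(E)$, where $\rho$ is the mean level density. The diffusion constant ${\cal D}$ is then proportional to $1/\rho$. We call this the rescaling law.

The law was derived to first order in $\omega$, and for one slice under the stated condition $\omega\ll\Gamma$. One might regard this restriction as technical. Correlations should have died out at large $\omega$, so replacing $\omega\rho$ by $\int\rho\,dE$ ought to be accurate everywhere. The exact curves for one GUE slice in Ref. [4] indeed deviate only in the wings.

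We show that this extension can fail by the largest possible margin. A heuristic argument explains why. Far from resonance, the scatterers mainly shift the energy seen by the disordered background, from $E$ to $\varphi(E)=E-\Omega^2/E$. This map is two-to-one, so each part of the background spectrum is probed twice, once on either side of the resonance. The scatterers also add disorder, which differs at the two energies. But the variance of the difference between $E=\Omega$ and $E=-\Omega$ is proportional to $\Gamma$ and *independent of $m$*. Increasing $m$ thus puts arbitrarily many levels between the two energies without decorrelating them.

Several ingredients are known. The two branches of $\varphi$ are the polariton branches [5], and the doubling of the spectrum is trivial if every background mode has its own resonator. Here only a vanishing fraction of the modes is coupled to resonators. With hindsight, the cancellation at $\pm\Omega$ can be read off from the exponent in Eq. (9) of Ref. [4], although it is not noted there. That a weak perturbation of high rank acts like a Gaussian one is familiar from parametric level statistics [6,7]. We prove a version for energy-dependent perturbations of an open chain, using Lindeberg's replacement method [8], Gaussian integration by parts [9], and random Herglotz functions [10]. We have not found the echo, its shape, or a bound on its height in the literature.

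Section II defines the model, and Section III eliminates the resonances. Section IV gives the shape of the echo in an absorbing sample, and Section V the lower bound for a lossless one. Section VI treats other arrangements of resonances. Conclusions follow in Section VII.

## II. The model

We use the model of Ref. [2]. Energies are measured from the band centre in units of $\lambda/N=d/\pi$. There are $K$ slices of dimension $N$, with projectors $P_s$. The background Hamiltonian $h$ is real symmetric and centred Gaussian. For $i$ in slice $s$ and $j$ in slice $u$,

$$\langle h_{ij}h_{kl}\rangle=V_{su}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\qquad V_{ss}=N,\quad V_{s,s\pm1}=\xi, \tag{1}$$

and $V_{su}=0$ otherwise. In the notation of Ref. [2], the hopping rate is $\xi=Np^2/\lambda^2$.

Each slice carries $m$ resonances with energies $\epsilon_1,\dots,\epsilon_m$, the same in all slices. They couple with matrix element $\sqrt{\alpha N}$ to $m$ orthonormal vectors of that slice, so that $\Gamma=\alpha$. We denote the resulting Hamiltonian by ${\bf H}$. The *degenerate model* has $\epsilon_j=0$.

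Each of the two leads has $M$ channels. These couple to orthonormal vectors $u_a$ in slice $1$ or slice $K$, orthogonal to the vectors above, and not directly to the resonances. With a coupling constant $w>0$, the reaction matrix, scattering matrix and conductance are

$$F_{ab}(E)=wN\,u_a^T(E-{\bf H})^{-1}u_b,\qquad S=\frac{1-iF}{1+iF},\qquad g=2\|S^{LR}\|^2 . \tag{2}$$

Here $\|\cdot\|$ is the Euclidean or Hilbert–Schmidt norm. For ${\rm Im}\,E\ge0$ we have ${\rm Im}\,F\le0$ and hence $\|(1+iF)^{-1}\|_{\rm op}\le1$. Thus $S$ is a bounded Lipschitz function of $F$.

**We always let $N\to\infty$ first and then $m\to\infty$, with $K,M,w,\xi,\alpha$ fixed.** Define

$$a_j(E)=\frac{\alpha}{E-\epsilon_j},\qquad \varphi(E)=E-\sum_{j=1}^m a_j(E),\qquad r(E)=\varphi'(E). \tag{3}$$

A real energy $E=E(m)$ is called *detuned* if $\min_j|E-\epsilon_j|\to\infty$ and $r(E)$ stays bounded. By the Lorentzian formula of Ref. [2], $r$ is then the factor by which the resonances raise $\rho$.

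For two energies put $r=r(E)$, $r'=r(E')$ and $\Delta=\varphi(E)-\varphi(E')$. Equation (3) gives

$$\sum_ja_j(E)^2=\alpha(r-1),\qquad \sum_ja_j(E)a_j(E')=\alpha\Big(\frac{\Delta}{E-E'}-1\Big), \tag{4}$$

$$\sigma:=\sum_j\big(a_j(E)-a_j(E')\big)^2=\alpha\Big(r+r'-\frac{2\Delta}{E-E'}\Big). \tag{5}$$

In the degenerate model $\Omega^2=m\alpha$, and the energies $y\Omega$ with fixed $y\neq0$ are detuned. We have $\Delta=0$ for $E=E'$ and for $EE'=-\Omega^2$. At $E=-E'=\Omega$ we find $r=r'=2$ and $\sigma=4\alpha$.

We shall compare ${\bf H}$ with samples without resonances. Let $W_{sj}$ be independent GOE matrices on slice $s$, normalized as in Eq. (1) with $V_{ss}=1$. The *reference sample* at $E$ has the Hamiltonian

$$h+X(E),\qquad X(E)=\sum_{s,j}a_j(E)W_{sj}. \tag{6}$$

Its $F^0$, $S^0$ and $g^0$ are defined as in Eq. (2), with $\sqrt N u_a$ replaced by independent standard Gaussian vectors $c_a$ in the same slices. All reference samples share the same $h$, $W_{sj}$ and $c_a$.

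## III. Elimination of the resonances

Let $R=D^{-1}$, with $D$ complex symmetric and ${\rm Im}\,D\ge\eta>0$. Put $t_s={\rm tr}\,P_sR$ and $|t|=\sum_s|t_s|$. The identity $-{\rm Im}\,R=R^\dagger({\rm Im}\,D)R$ gives, for real vectors $\psi$,

$$\|R\|_{\rm op}\le1/\eta,\qquad \eta\|R\psi\|^2\le|\psi^TR\psi|,\qquad \eta\|R\|^2\le|t| . \tag{7}$$

We first bound $t$ on the scale of the level spacing.

**Lemma.** *Let $h'$ obey Eq. (1) with $V_{ss}=N+v_s$, where $v_s$ is bounded as $N\to\infty$. Let*

$$D=\sum_s\zeta_sP_s-\sum_ja_jb_jb_j^T-h' .$$

*The finitely many $b_j$ are independent standard Gaussian vectors, each in one slice, and independent of $h'$. The coefficients do not depend on $N$ and satisfy ${\rm Im}\,\zeta_s\ge\eta\ge\eta_0>0$ and ${\rm Im}\,a_j\le0$. Then for every $q$,*

$$\limsup_N\langle|t|^q\rangle\le C_q,\qquad \limsup_N\langle|t_s+i|^2\rangle\le C/\eta . \tag{8}$$

*The constants depend only on $q$, $K$ and $\eta_0$.*

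*Proof.* Condition on the $b_j$ and let $u=b_j/\|b_j\|$. By the Schur complement formula, $1/(u^TRu)$ equals $-u^Th'u$ plus a term independent of it. The Gaussian variable $u^Th'u$ has variance $2V_{ss}\to\infty$. Hence $u^TRu$, which is bounded by $1/\eta$, tends to zero in probability. It follows that $e_N=N^{-1}\sum_j|a_jb_j^TRb_j|$ tends to zero in every $L^q$.

Let $f$ be a polynomial in $t_s$ and $\bar t_s$. Gaussian integration by parts gives

$$\langle f\,{\rm tr}\,P_sh'R\rangle=\sum_uV_{su}\Big\langle f\,(t_st_u+{\rm tr}\,P_sRP_uR)+O\big(|\nabla f|\,\|R\|\,\|RP_sR\|\big)\Big\rangle .$$

We insert this into ${\rm tr}\,P_sDR=N$, divide by $N$, and use Eq. (7). With a deterministic $\varepsilon_N\to0$,

$$|\langle f(1+t_s^2)\rangle|\le C\Big\langle\frac{|f||t|}{\eta}+\frac{|\nabla f||t|}{\eta^2}\Big\rangle+\big\langle|f|\,[\varepsilon_N(1+|t|)^2+e_N]\big\rangle .$$

Take $f=\bar t_s^{\,2}|t_s|^{q-4}$ with $q\ge4$ even, and sum over $s$. Hölder's inequality yields

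$$\langle|t|^q\rangle\le C\langle(1+|t|)^{q-1}\rangle+o(1)\langle(1+|t|)^q\rangle .$$

All moments are finite at finite $N$, so the first bound follows. Next, $f=1+\bar t_s^{\,2}$ gives $\limsup_N\langle|1+t_s^2|^2\rangle\le C/\eta$. Since ${\rm Im}\,t_s\le0$, we have $|t_s-i|\ge1$, which proves the second bound. ∎

Suppose $\psi,\psi'$ are equal or independent standard Gaussian vectors, each in one slice and independent of $R$. Given $R$, the form $\psi^TR\psi'$ has mean $t_s$ or $0$, and deviations $O(\|R\|)$ in every $L^q$. Its moments are therefore bounded too.

We also use the Wegner estimate of Ref. [11], Theorem 2. Let $H_0$ be real symmetric, and let $V(j)$ be independent GOE matrices of sizes $N_j$, with densities proportional to $\exp(-N_j{\rm tr}\,V^2/4)$. Then $H_0+\oplus_jV(j)$ has on average at most $C|I|\sum_jN_j$ eigenvalues in an interval $I$. In our units, and for $v_s\ge0$,

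$$\langle\#\{\text{levels of }h'\text{ in }I\}\rangle\le CK|I|. \tag{9}$$

**Theorem 1.** *Let $E_1,\dots,E_n$ be detuned, put $r_k=r(E_k)$, and let $z$ range over a finite set with ${\rm Im}\,z\ge0$. Then the matrices and point processes*

$$S(E_k+z/r_k),\qquad r_k({\rm spec}\,{\bf H}-E_k),\qquad k=1,\dots,n,$$

*have asymptotically the same joint law as*

$$S_k^0(\varphi(E_k)+z),\qquad {\rm spec}(h+X(E_k))-\varphi(E_k),$$

*where $S_k^0$ belongs to the reference sample at $E_k$. That is, averages of bounded continuous functions differ by $o(1)$. Point processes carry the vague topology.*

*For ${\rm Im}\,z>0$, the statement about $S$ is locally uniform in $z$. It remains true when a loss term $-i\nu(P_1+P_K)$ with $\nu\ge0$ is added to $h$.*

*Proof.* Write $E=E_k+z/r_k$, and assume ${\rm Im}\,z>0$ until step (iv). The index $j$ now runs over all $Km$ resonances, and $P_j$ projects onto the slice of resonance $j$. A loss term can be carried unchanged through steps (i) and (ii), which prove the last assertion.

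*(i) Gaussian coupling vectors.* Let $B$ have as columns independent standard Gaussian vectors $b_j$ and $c_a$ in the appropriate slices. Put $U=(B^TB/N)^{-1/2}$, which tends to $1$ as $N\to\infty$. By the orthogonal invariance of $h$ in each slice, we may use the columns of $BU/\sqrt N$ as coupling vectors.

Eliminating the resonance states gives the inverse propagator $D_0-B\Theta B^T$, where

$$D_0=E-h-\sum_ja_j(E)b_jb_j^T,\qquad \Theta=U{\sf a}U-{\sf a}\to0,\qquad {\sf a}={\rm diag}(a_j(E),0).$$

Let $G=B^TD_0^{-1}B$. The term with $\Theta$ changes $G$ into $(1-G\Theta)^{-1}G$ and multiplies $\det D_0$ by $\det(1-G\Theta)$. It can thus be dropped if $G$ is tight as $N\to\infty$.

The entries between two $c_a$ are tight by the Lemma. For the others, the identity preceding Eq. (7) gives

$$|{\rm Im}\,a_j|\;|b_j^TD_0^{-1}\psi|^2\le|\psi^TD_0^{-1}\psi| .$$

Here ${\rm Im}\,a_j\ne0$. Taking first $\psi=b_j$ and then the other columns proves tightness.

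*(ii) Replacement.* We have $D_0=\varphi(E)-h-\sum_jY_j$ with $Y_j=a_j(E)(b_jb_j^T-P_j)$. We replace the $Y_j$ one at a time by $Y_j'=a_j(E_k)W_j$, simultaneously at all energies considered.

Our observables are $c_a^TD^{-1}c_b$ and $\log|\det D|$. Let $\Phi$ be a function of them which is bounded together with its first four derivatives.

Fix $j$ and drop this index. Let $D$ be the intermediate matrix with the $j$-th term omitted, and let $R=D^{-1}$. Its coefficient $\zeta_s$ equals $E$ minus a sum of some of the $a_l(E)$, so ${\rm Im}\,\zeta_s\ge{\rm Im}\,E$ and the Lemma applies. Hence

$$Q=1+|t|+\sum_{\psi,\psi'\in\{b,c_a\}}|\psi^TR\psi'|,$$

summed over the energies considered, has moments bounded uniformly in $j$ and $m$ after $N\to\infty$.

By Eq. (7), every *chain* $\psi^TRPR\cdots PR\psi'$ and every *loop* ${\rm tr}(PR\cdots PR)$ of bounded length is $O(Q)$. The resolvents in them may be conjugated or taken at different energies. Let $|a|$ be the largest modulus of the coefficients $a(E)$ and $a(E_k)$.

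First insert $\theta Y$, with $0\le\theta\le1$, and call the resulting value of $\Phi$ simply $f(\theta)$. The third derivative of $f$ is bounded by $C|a|^3$ times a sum of products of at most three chains or loops of $R_\theta=(D-\theta Y)^{-1}$. To control these, put $\tilde R=(D+\theta aP)^{-1}$. It obeys Eq. (7), and the resolvent identity gives $Q(\tilde R)\le CQ$. Moreover,

$$R_\theta=\tilde R+\frac{\theta a\,\tilde Rbb^T\tilde R}{1-\theta a\,b^T\tilde Rb}.$$

Thus $Q(R_\theta)\le CQ$ whenever $|a|Q$ is below a small constant. In that case

$$|f(1)-f(0)-f'(0)-\tfrac12f''(0)|\le C|a|^3Q^3 . \tag{10}$$

In the opposite case the left side is at most $C(1+|a|Q)^2$, so Eq. (10) holds again.

Next insert $Y'$, and regard $W$ as the value at time one of a matrix Brownian motion with generator ${\cal G}$. Applying Dynkin's formula twice gives the average $\langle\Phi+{\cal G}\Phi\rangle$ at $W=0$, plus a remainder bounded by the supremum over time of $\langle|{\cal G}^2\Phi|\rangle$. The generator acts through the contractions

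$$\langle WAW\rangle=P\,{\rm tr}\,PA+PA^TP,\qquad \langle{\rm tr}\,WA\;{\rm tr}\,WA'\rangle={\rm tr}\,PAP(A'+A'^T). \tag{11}$$

In a derivative of an observable, each $W$ stands between resolvents. The contractions therefore produce only chains and loops, and never a factor ${\rm tr}\,P=N$. The Lemma applies at all times, so the remainder is $O(|a|^4)$.

The matrices $bb^T-P$ and $W$ have mean zero and equal covariances. The first-order terms thus vanish on average. The second-order terms differ only through $a(E)-a(E_k)=O(|a|^2)$. One replacement therefore changes $\langle\Phi\rangle$ by $O(|a|^3)$. By Eq. (4), the total change is at most

$$C\max_j|a_j|\sum_j|a_j|^2\to0 .$$

We end with $\varphi(E)-h-X(E_k)$, where $\varphi(E)=\varphi(E_k)+z+o(1)$. The error $o(1)$ is harmless, since the energy derivatives of the observables are $O(Q)$.

*(iii) Levels.* It suffices to argue along sequences $N=N(m)$ that grow fast enough. Let $x_l$ be the rescaled levels near $E_k$, write $z=x+iy$, and put

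$$p(z)=\sum_l\frac{y}{|z-x_l|^2}=\partial_y\log|\det(E-{\bf H})| .$$

The determinant is that of the inverse propagator times $\prod_j(E-\epsilon_j)$. This product contributes $\kappa y+o(1)$ to $p$, where $\kappa=K(r_k-1)/(\alpha r_k^2)$ is bounded.

Let $p^0=-{\rm Im}\,{\rm tr}\,R$ be the analogous function for the reference sample. By steps (i) and (ii), the integrals of $p$ over vertical segments, jointly with the values of $F$, have asymptotically the same law as those of $p^0+\kappa y$ and $F^0$.

The Lemma and Harnack's inequality make these positive harmonic functions, and the functions $F$, tight for locally uniform convergence. Vertical integrals determine $p$, so the subsequential limits agree in law. The boundary measure $\pi\sum_l\delta_{x_l}$ depends continuously on $p$ in the vague topology, and $\kappa y$ has boundary measure zero. This proves the claim for the levels.

*(iv) Real energies.* We have $F(z)=\sum_lA_l/(z-x_l)$ with $A_l\ge0$. If no level lies within $\delta$ of $x$, then

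$$\|F(x+iy)-F(x)\|\le y\,(1+\delta^{-2})\,|{\rm Im}\,{\rm tr}\,F(x+i)| . \tag{12}$$

The excluded event has probability $O(\delta)$ in the reference sample, by Eq. (9). Step (iii) gives the same bound asymptotically for ${\bf H}$. Letting $y\to0$ and then $\delta\to0$ completes the proof. ∎

## IV. The echo in a diffusive sample

We add uniform absorption, $E\to E+i\eta$, and the end losses $-i\nu(P_1+P_K)$. In the *diffusive limit*, the rates $\alpha,\xi,\eta>0$ and $\nu\ge0$ are fixed multiples of a parameter $\Lambda$, and $\Lambda\to\infty$ after $N$ and $m$. In particular $\Gamma\gg d$, as is appropriate for light.

Let $\gamma_1,\dots,\gamma_K\ge0$ be the eigenvalues of the diffusion matrix

$$({\sf L}T)_s=2\xi\sum_{u:\,|u-s|=1}(T_s-T_u)+2\nu(\delta_{s1}+\delta_{sK})T_s .$$

We write Corr for the correlation coefficient.

**Theorem 2.** *Let $E$ and $E'$ be detuned, with $r$ and $r'$ bounded independently of $\Lambda$. In the diffusive limit,*

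$${\rm Corr}[g(E+i\eta),g(E'+i\eta)]=\prod_{n=1}^K\frac{(\gamma_n+2\eta r)(\gamma_n+2\eta r')}{|\gamma_n+\eta(r+r')+\sigma-i\Delta|^2}+o(1). \tag{13}$$

*No bound on $\Delta$ is required.*

*Proof.* Since $g$ is bounded, Theorem 1 lets us compute its moments in the reference samples. Let $R$ and $R'$ be their resolvents, losses included, at $\varphi(E)+i\eta r$ and $\varphi(E')+i\eta r'$. Write $X,X'$ for the matrices (6), and $\zeta_s,\zeta_s'$ for the coefficients of $P_s$. Put

$$A=RP_1\bar R',\qquad T_s={\rm tr}\,P_sA,\qquad \tilde A=RP_1R',\qquad \tilde T_s={\rm tr}\,P_s\tilde A .$$

Equations (7) and (8) give the following estimates in every $L^q$:

$$t_s,t_s'\to-i,\qquad \|R\|,\|R'\|=O(\Lambda^{-1/2}),\qquad \|A\|,\|\tilde A\|=O(\Lambda^{-3/2}),\qquad T_s,\tilde T_s=O(\Lambda^{-1}).$$

We first determine $T$. Multiply the identity $\bar R'(P_sR^{-1}-\bar R'^{-1}P_s)R=\bar R'P_s-P_sR$ by $P_1$ and take the trace:

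$$\delta_{s1}(\bar t_1'-t_1)=(\zeta_s-\bar\zeta_s')T_s-J_s,\qquad J_s={\rm tr}\big([P_s,h]+P_s(X-X')\big)A . \tag{14}$$

The commutator contains only the hopping blocks of $h$. Hence $J_s={\bf x}\cdot{\bf U}$, where ${\bf x}$ collects the standardized Gaussian variables in these blocks and in $X,X'$. Two integrations by parts give

$$\langle|{\bf x}\cdot{\bf U}-{\rm div}\,{\bf U}|^2\rangle\le\langle\|{\bf U}\|^2+\|\nabla{\bf U}\|^2\rangle .$$

The variances involved are $O(\Lambda)$ by Eq. (4), and the variation of $A$ is $R\,\delta(h+X)A+A\,\delta(h+X')\bar R'$. The right side is therefore at most

$$C\big\langle\Lambda\|A\|^2+\Lambda^2\|A\|^2(\|R\|^2+\|R'\|^2)\big\rangle=O(\Lambda^{-2}).$$

Let $\kappa_{11},\kappa_{12},\kappa_{22}$ be the covariances of $X$ and $X'$, given by the sums in Eq. (4). Up to an error $O(\Lambda\|A\|(\|R\|+\|R'\|))=O(\Lambda^{-1})$,

$${\rm div}\,{\bf U}=\xi\sum_{u:\,|u-s|=1}\big[(t_u-\bar t_u')T_s-(t_s-\bar t_s')T_u\big]+\big[(\kappa_{11}-\kappa_{12})t_s+(\kappa_{12}-\kappa_{22})\bar t_s'\big]T_s .$$

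We now use $t_s,t_s'\to-i$ and $\sigma=\kappa_{11}-2\kappa_{12}+\kappa_{22}$. Equation (14) becomes, in $L^2$,

$$[({\sf L}+\mu)T]_s=2\delta_{s1}+o(1),\qquad \mu=\eta(r+r')+\sigma-i\Delta .$$

The inverse of ${\sf L}+\mu$ has operator norm at most $1/(2\eta)$ for every $\Delta$. Its corner element gives

$$T_K=\frac{2(2\xi)^{K-1}}{\prod_n(\gamma_n+\mu)}+o(\Lambda^{-1}). \tag{15}$$

By the moment bounds, this holds in every $L^q$.

Next we show that $\tilde T$ is negligible. Multiply ${\rm tr}\,P_sR^{-1}\tilde A=\delta_{s1}t_1'$ by the conjugate of $\tilde T_s$, divide by $N$, and integrate by parts. As $N\to\infty$, only the diagonal block of $h$ contributes, and

$$\langle(t_s+t_s')|\tilde T_s|^2\rangle=O\big\langle|\tilde T_s|\,\|\tilde A\|(\|R\|+\|R'\|)+\|\tilde A\|\,\|\nabla_h\tilde T_s\|\big\rangle=O(\Lambda^{-3}).$$

Here we used $\|\nabla_h\tilde T_s\|=O(\Lambda^{-5/2})$. Since $t_s+t_s'\to-2i$, it follows that $\tilde T_s=o(\Lambda^{-1})$.

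Finally, $F^0_{aa}\to-iw$, while the off-diagonal elements are $O(\Lambda^{-1/2})$. Expanding Eq. (2) gives

$$g^0=8(1+w)^{-4}\|F^{0,LR}\|^2+o(\Lambda^{-1}). \tag{16}$$

We average over the $c_a$ with Wick's theorem. The conditional mean of $\|F^{0,LR}\|^2$ is $w^2M^2T_K$ taken at $E'=E$. By Eq. (15), it is nonrandom to leading order.

In the conditional covariance, pairing the left and the right vectors in the same way gives $w^4M^2(|T_K|^2+|\tilde T_K|^2)$. The other pairings give single traces of four resolvents, which are $O(\Lambda^{-3})$. We divide by the two standard deviations, which are of order $\Lambda^{-1}$, and insert Eq. (15). This yields Eq. (13). ∎

When $E'-E=\omega$ stays fixed as $m\to\infty$, we have $\sigma\to0$ and $\Delta=-r\omega+o(1)$. Equation (13) is then the usual short-range speckle correlation [12] with ${\cal D}=2\xi/r$. This confirms the rescaling law near a detuned energy.

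Now take the degenerate model with $E=\Omega$ and $E'=y\Omega$. For fixed $y\ne0,\pm1$ we have $|\Delta|\to\infty$, and the correlation vanishes. At $y=-1$ it returns:

$${\rm Corr}[g(\Omega+i\eta),g(-\Omega+i\eta)]\to\prod_{n=1}^K\Big(1+\frac{4\Gamma}{\gamma_n+4\eta}\Big)^{-2}. \tag{17}$$

The extended rescaling law would equate this with the correlation of a sample without resonances at diverging separation. That correlation is zero, by the calculation above with $X=X'=0$. Yet Eq. (17) is arbitrarily close to one when $\Gamma$ is small enough compared with the decay rates $\gamma_n+4\eta$.

For open ends, put $\nu=\xi$ and let $\eta/\xi\to0$ on the right of Eq. (17). The product becomes

$$\left[\frac{(K+1)\sinh\chi}{\sinh (K+1)\chi}\right]^2,\qquad \cosh\chi=1+\frac{\Gamma}{\xi}. \tag{18}$$

For a long chain this is $(u/\sinh u)^2$ with $u^2=2\Gamma/E_c$, where $E_c={\cal D}/K^2$. The echo is therefore strong when the resonance width is below the Thouless energy.

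## V. Conductance of a lossless sample

We now set $\eta=\nu=0$ and do not take the diffusive limit. All interference effects are retained.

**Theorem 3.** *Consider the degenerate model.*

*(a) Let $K=1$, or let $\xi$ exceed a constant $\xi_0(K,M,w)$. For every $\delta\in(0,1)$ there is an $\alpha_0>0$, depending on $\delta,\xi,K,M,w$, such that for all $\alpha>0$*

$$\liminf_{m\to\infty}\,\liminf_{N\to\infty}\;{\rm Corr}[g(\Omega),g(-\Omega)]\ \ge\ (1-\delta)^{\max(1,\,\alpha/\alpha_0)} . \tag{19}$$

*(b) For any $K$ and $\xi$, the level sequences near $\Omega$ and $-\Omega$ coincide as $\alpha\to0$. Precisely, if $\lambda_l$ are the levels of ${\bf H}$ and $f$ is continuous with compact support, then*

$$\sum_l f(\lambda_l-\Omega)-\sum_lf(\lambda_l+\Omega)\to0$$

*in probability, as $N\to\infty$, $m\to\infty$ and $\alpha\to0$, in this order.*

*Proof.* We have $\varphi(\pm\Omega)=0$. By Theorem 1, it suffices to study the reference samples $h_\pm=h\pm\sqrt\alpha\,W$ near energy zero. Here $W$ is block diagonal, with GOE blocks normalized to $V_{ss}=1$. Estimates are taken after $N\to\infty$. Their constants do not depend on $\alpha$, because those in Eqs. (8) and (9) do not depend on $v_s$.

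*(i) Continuity.* Let $h'$ be as in the Lemma, and let $O$ be $F^0_{ab}(z)$ or ${\rm tr}\,R(z)$ with ${\rm Im}\,z>0$. Add to $h'$ a Brownian motion with the covariance of $W$. By Eq. (11), the drift of $O$ and the rate of its quadratic variation are $O(Q^2)$. Hence

$$\langle|O(h'+\sqrt\tau\,W)-O(h')|^2\rangle\le C(z)(\tau+\tau^2). \tag{20}$$

Taking $h'=h$ and $\tau=\alpha$ shows that the functions $p^0$ of $h_+$ and $h_-$ coincide as $\alpha\to0$. So do their boundary measures, which proves (b).

Now let $h_{1,2}=h'+\sqrt\tau\,W_{1,2}$ both have $V_{ss}=N+\alpha$. Equations (20), (12) and (9) give

$$\langle(g^0(h_1)-g^0(h_2))^2\rangle\to0\quad\text{as }\tau\to0,\text{ uniformly in }\alpha. \tag{21}$$

*(ii) The conductance fluctuates.* Apply Eqs. (15) and (16) to $h_+$, with $X=X'=0$, $r=r'=1$, $\nu=0$ and $\eta=\xi\ge\xi_0$. For $K=1$, take any large $\eta$. This gives $\langle g^0(i\eta)\rangle\ge c>0$.

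We transfer this bound to energy zero. The law of $h_+-x$ has a density with respect to that of $h_+$. The second moment of this density is $\exp[KNx^2/2(N+\alpha)]\le e^{Kx^2/2}$. By the Cauchy–Schwarz inequality,

$$\langle\|S^{0,LR}(x)\|\rangle\le e^{Kx^2/4}\langle g^0(0)\rangle^{1/2}.$$

The function $S^{0,LR}$ is bounded and analytic in the upper half-plane. Poisson's formula therefore gives, with $c'>0$,

$$c'\le\int\frac{\eta\,dx}{\pi(x^2+\eta^2)}\,\min\big(C,\ e^{Kx^2/4}\langle g^0(0)\rangle^{1/2}\big).$$

Hence $\langle g^0(0)\rangle\ge c_1>0$.

On the other hand, $g^0(0)$ is small with positive probability. Comparing $F^0$ with its block diagonal part in Eq. (2) shows that $g^0\le8\|F^{0,LR}\|^2$. Given $h_+$ and the right lead vectors, $F^{0,LR}(0)$ is a centred Gaussian vector with $M^2$ components. Its density decreases along rays, so for $0<\beta\le\beta'$,

$${\rm Prob}(\|F^{0,LR}\|\le\beta)\ge(\beta/\beta')^{M^2}\,{\rm Prob}(\|F^{0,LR}\|\le\beta').$$

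By Eqs. (8), (9) and (12), the last probability exceeds $1/2$ for some fixed $\beta'$. Thus $g^0\le c_1/2$ with probability bounded below. It follows that ${\rm Var}\,g^0\ge c_2>0$.

*(iii) Convexity.* The matrices $h_\pm$ share their hopping blocks. Corresponding entries of their diagonal blocks have variance parameter $N+\alpha$ and correlation $\varrho=(N-\alpha)/(N+\alpha)$.

Expand $g^0$ in Hermite polynomials of these entries. For any such pair of matrices with correlation $s\in[0,1]$, the correlation of the conductances is

$${\cal C}(s)=\sum_{n\ge0}\pi_ns^n,\qquad \pi_n\ge0,\quad\sum_n\pi_n=1 .$$

Put $\theta=\min(1,\alpha_0/\alpha)$. Jensen's inequality gives ${\cal C}(\varrho)\ge{\cal C}(\varrho^\theta)^{1/\theta}$.

The pair with correlation $\varrho^\theta$ has the form used in Eq. (21), with independent $W_1,W_2$ and

$$\tau=(N+\alpha)(1-\varrho^\theta)\to2\alpha\theta\le2\alpha_0 .$$

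By Eq. (21) and step (ii), ${\cal C}(\varrho^\theta)\ge1-\delta$ once $\alpha_0$ is small enough. This proves Eq. (19). ∎

## VI. Other arrangements of resonances

Could another choice of the $\epsilon_j$ produce more echoes, or a smaller mismatch $\sigma$? Let $E_1,\dots,E_n$ be distinct energies with the same value of $\varphi$. By Eq. (4), the Gram matrix of the vectors $(a_j(E_k))_j$ is $\alpha(r_k\delta_{kl}-1)$. Testing its positivity on the vector $(1/r_k)_k$ gives

$$\sum_k\frac1{r_k}\le1 . \tag{22}$$

This resembles the velocity sum rules for polaritons [13]. By Eq. (5), $\sigma_{kl}=\alpha(r_k+r_l)$. The inequality between arithmetic and harmonic means then yields

$$\frac1{n(n-1)}\sum_{k\ne l}\sigma_{kl}\ \ge\ 2n\Gamma . \tag{23}$$

For $n=2$, the degenerate model attains this bound at $\pm\Omega$.

The bound is attained asymptotically for every $n$. Choose $E_k=y_k\sqrt m$, with distinct $y_k$ of mean zero and mean square $\alpha$. Then

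$$\frac{n}{\sum_k(E-E_k)^{-1}}=E-\sum_{i=1}^{n-1}\frac{\beta_i}{E-e_i},\qquad \beta_i>0,\quad\sum_i\beta_i=\alpha m .$$

Place $\beta_i/\alpha+O(1)$ resonances at $e_i$, with $m$ in total. The $E_k$ are detuned, $\varphi(E_k)=O(m^{-1/2})$, and $r_k\to n$. Theorem 1 then gives $n$ correlated windows with $\sigma_{kl}\to2n\Gamma$.

The echo also survives the direct coupling of resonances introduced in Ref. [2]. Let the $\epsilon_j$ be the eigenvalues of a GOE matrix $H_{\rm res}$ of strength $\lambda_1=\ell\Omega$, with $\ell>0$ fixed, and condition on $H_{\rm res}$. The extreme GOE eigenvalues converge to the edges of the semicircle. Outside it, the normalized trace of the resolvent differs from its limit by $O(1/m)$ in probability [9]. Hence, for $y>2\ell$,

$$\varphi(\pm y\Omega)=\pm\Omega\Big[y-\frac{y-\sqrt{y^2-4\ell^2}}{2\ell^2}\Big]+O(m^{-1/2}).$$

The bracket has a zero with $y>2\ell$ exactly when $\ell^2<1/2$, namely at $y=(1-\ell^2)^{-1/2}$. Theorems 1 and 2 apply to this pair of energies, with

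$$\Delta\to0,\qquad \sigma\to4\Gamma\,\frac{1-\ell^2}{1-2\ell^2}. \tag{24}$$

The echo thus persists for $\lambda_1<\Omega/\sqrt2$, and its mismatch diverges at that value.

## VII. Conclusions

The rescaling law is a local statement. It does not extend to all frequency differences, even approximately, because a sample with many resonances repeats its conductance fluctuations on the other side of the resonance. For $\Gamma\ll d$ it repeats its individual levels as well. In the diffusive limit with open ends, the weaker condition $\Gamma\ll E_c$ gives an almost complete echo. The position of the echo measures $m\Gamma$, and its height measures $\Gamma/E_c$.

Our proofs take $N\to\infty$ before $m\to\infty$ and do not cover energies inside the resonance line. For lossless samples we proved the lower bound (19), but not the line shape or the decay between the two peaks.

An observable echo requires $\Omega\gg\Gamma$. This fails in the regime $md\sim\Gamma$ estimated in Ref. [4] for TiO$_2$ powder, so the interpretation of that experiment in Ref. [2] is unaffected. Chaotic cavities or waveguides loaded with many narrow resonators are more promising.
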